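# Nearest neighbour classification in the tails and the choice of norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the rate of convergence of the $k$-nearest neighbour classifier depends on the norm used to rank the neighbours, when the excess risk is measured over all of $\mathbb R^d$. For two equally likely Gaussian classes with a common covariance matrix, we find the optimal exponent for every norm and every $d\ge2$. It exceeds $1/2$ exactly when the unit ball is invariant under the reflection that exchanges the classes. Such norms produce no bias at the decision boundary, yet flat sides of the ball can still cost a power of $n$. For the supremum norm, with spherical classes separated along an axis, the best rate is $n^{-2/(5-2\sqrt2)+o(1)}$ in every dimension. For norms without this symmetry we obtain the leading term of the excess risk, with its constant and logarithmic factor, including when the tails dominate. As the norm varies, the exponent takes precisely the values in $[1/2,1]$ and the values $4j/(d+4j)$ with $1\le j<d/4$.

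## 1 Introduction

To use a nearest neighbour classifier one must choose a number of neighbours and a way of measuring distance. The first choice is known to govern the rate of convergence. The second usually receives less attention: all norms on $\mathbb R^d$ are equivalent, each gives a universally consistent rule, and the standard worst-case rates are the same for all of them. In the tails of a distribution, however, the ball containing the neighbours of a point is large, and its whole shape affects the vote. We work out the consequences in the Gaussian location model.

### 1.1 Statistical setting

Let $d\ge2$ and $\mu>0$, and write points of $\mathbb R^d$ as $x=(s,z)$, with $s\in\mathbb R$ and $z\in\mathbb R^{d-1}$. The training data are $n$ independent copies of a pair $(X,Y)$, where $Y$ is uniform on $\{1,2\}$ and

$$X|Y=1\sim\mathcal N_d(\mu e_1,I),\qquad X|Y=2\sim\mathcal N_d(-\mu e_1,I).$$

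Let $|\cdot|$ denote the Euclidean norm. If $f_1,f_2$ are the class densities and $c_0=(2\pi)^{-d/2}e^{-\mu^2/2}$, then

$$\bar f:=\frac{f_1+f_2}2=c_0e^{-|x|^2/2}\cosh(\mu s),\qquad f^\circ:=\frac{f_1-f_2}2=c_0e^{-|x|^2/2}\sinh(\mu s).\tag{1.1}$$

We write $\bar P$ and $P^\circ$ for the measures with these densities. The Bayes classifier chooses class 1 when $s\ge0$.

The classifier $\hat C_n^{knn}$ takes a majority vote among the $k$ training points closest to $x$ in a norm $\|\cdot\|$. We denote the closed unit ball of this norm by $K$ and its volume by $|K|$. Since $K$ is arbitrary, an affine change of variables reduces any two Gaussian classes with a common covariance matrix to the form above. The excess risk over a Borel set $\mathcal R$ is

$$\mathcal E_{n,k}(\mathcal R)=\int_{\mathcal R}|f^\circ(x)|\,\mathbb P\{\hat C_n^{knn}(x)\ne C^{Bayes}(x)\}\,dx,$$

and $\mathcal E_{n,k}:=\mathcal E_{n,k}(\mathbb R^d)$. We call $k=k_n$ *admissible* if it satisfies the consistency conditions of Stone (1977), namely $k\to\infty$ and $k/n\to0$.

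**Definition** The *exponent* of the norm is

$$\rho(K):=\sup_{(k_n)\text{ admissible}}\ \limsup_{n\to\infty}\frac{\log(1/\mathcal E_{n,k_n})}{\log n}.$$

Throughout, $c$ and $C$ are positive constants that may depend on $d$, $\mu$ and $K$.

### 1.2 Nearest Neighbour Classifiers

Over a compact set, Hall, Park & Samworth (2008) and Samworth (2012) showed under regularity conditions that the excess risk is

$$B_1/k+B_2(k/n)^{4/d}+o\{1/k+(k/n)^{4/d}\}.\tag{1.2}$$

In our model $B_1=\phi(\mu)/(2\mu)$, where $\phi$ is the standard normal density. The norm enters only through $B_2$, by way of the volume and second moments of $K$. For fixed $k$, Snapp & Venkatesh (1998) compared weighted $\ell_p$ norms using the coefficients of a related expansion. The idea of choosing the metric to reduce the leading bias appears in Short & Fukunaga (1981) and Noh, Zhang & Lee (2010).

Cannings (2013) asked when such expansions hold on the whole space. He showed that Cauchy tails can contribute at leading order when $d=1$, and considered the Gaussian model above for $d\ge5$. For the Euclidean norm, Cannings, Berrett & Samworth (2020) proved (1.2) over $\mathbb R^d$ when $d\ge5$, under regularity and moment conditions. For $d\le4$ and Gaussian tails, their result replaces the second term by an upper bound $(k/n)^{1-\epsilon}$. They also gave a bivariate example in which no rate better than $n^{-1/2-\epsilon}$ is possible. Worst-case rates for unbounded features were obtained by Gadat, Klein & Marteau (2016) and Zhao & Lai (2021). These results do not identify the leading term when the tails dominate, and their exponents do not involve the norm.

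### 1.3 Motivating Examples

The following statements are proved in Sections 3 and 4.

#### 1.3.1 Supremum Norm

Let $K=[-1,1]^d$. A cube centred on the decision boundary has the same mass under both classes, so there is no bias there. The same is true of an $\ell_p$ ball. For $1\le p<\infty$ the exponent is $1$, but for the cube it is

$$\frac{2}{5-2\sqrt2}\approx0.921 .$$

#### 1.3.2 Rotated Supremum Norm

Rotate the cube, by however small an angle, so that $\{s=0\}$ is no longer a plane of symmetry. For $2\le d\le8$ the exponent falls to $1/2$.

#### 1.3.3 Euclidean Norm with Correlated Features

Apply the Euclidean norm to the classes $\mathcal N_d(\pm\boldsymbol\mu,\Sigma)$, where $\boldsymbol\mu$ is not an eigenvector of $\Sigma$. For $d=2,3,4$ respectively, the optimal excess risk is asymptotic to an explicit constant times

$$n^{-1/2}(\log n)^{-1/4},\qquad n^{-1/2}(\log n)^{1/4},\qquad n^{-1/2}(\log n)^{5/4}.$$

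#### 1.3.4 Discussion

Call $K$ *mirror symmetric* if it is invariant under $(s,z)\mapsto(-s,z)$. The examples reflect two mechanisms.

- If $K$ is mirror symmetric, the expected vote always has the correct sign. However, a distant ball with a flat side meets the data in a wide slab, in which the two classes almost cancel. The vote can then be too weak to detect (Theorem 3.3).
- Otherwise the vote is biased. In low dimensions the main cost of this bias arises in a thin shell at distance about $\{2\log(n/k)\}^{1/2}$ from the origin (Theorem 4.2).

Section 2 contains the calculation common to both cases, and Theorem 5.1 gives the set of all exponents.

## 2 Classification in the Body of the Distribution

Put $p_x(r)=\bar P(x+rK)$ and $q_x(r)=P^\circ(x+rK)$. For $0<u<1$ let $r_x(u)$ solve $p_x(r)=u$, and define

$$m(x,u):=q_x\{r_x(u)\}/u,\qquad b(z,u):=m\{(0,z),u\}.$$

Thus $m(x,u)$ is the $\bar P$-average of $\tanh(\mu s)$ over the ball of mass $u$ centred at $x$, and $b$ is the bias on the decision boundary.

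**Lemma 2.1.** *Let $k<n$ and $j=\lceil k/2\rceil$. Let $U\sim\mathrm{Beta}(k+1,n-k)$ and $(V+1)/2\sim\mathrm{Beta}(j,j)$ be independent. If $\mathcal R=-\mathcal R$, then*

$$\mathcal E_{n,k}(\mathcal R)=\mathbb E\int_{\mathcal R}|f^\circ(x)|\mathbb 1_{\{s(m(x,U)-V)<0\}}\,dx=2\int_{\mathcal R\cap\{s>0\}}f^\circ(x)\,\mathbb P\{V>m(x,U)\}\,dx.$$

*Moreover, $\mathbb P(V>t)\le e^{-kt^2/2}$ for $t\ge0$.*

*Proof.* We use the standard device of conditioning on the distance to the $(k+1)$th neighbour; see, for example, Chaudhuri & Dasgupta (2014). The ball of this radius has mass distributed as $U$. Given that the mass is $u$, the sum of the $k$ votes is distributed as a sum $T_k$ of independent signs with mean $m=m(x,u)$.

Since $m(-x,u)=-m(x,u)$, for $s>0$ the average of the conditional error probabilities at $x$ and $-x$ is $\mathbb P(T_k<0)+\frac12\mathbb P(T_k=0)$. When $k=2j-1$, this is the probability that the median of $k$ uniform variables exceeds $(1+m)/2$, which is $\mathbb P(V>m)$. When $k=2j$, deleting one vote at random preserves a strict majority and breaks a tie fairly, so the value is the same. This proves the identities, and the last claim is Hoeffding's inequality for $T_k$. □

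From now on $k$ is admissible. Put $u_n=k/n$ and $I_n=[u_n/2,2u_n]$. Then $U/u_n\to1$ in probability and $\mathbb P(U\notin I_n)=\mathcal O(e^{-ck})$. Also $V$ is symmetric, $\mathbb EV^2=1/(2j+1)$, and $k^{1/2}V$ is asymptotically standard normal.

Let $R_0^2=2\log(1/u_n)$ and $R_1^2=R_0^2+4\log R_0$, and set

$$\mathcal R_n=\{(s,z):|z|\le R_1,\ (|s|-\mu)^2+|z|^2\le R_1^2+\mu^2\}.$$

This set contains all $(s,z)$ with $|s|\le2\mu$ and $|z|\le R_1$. It also contains the Euclidean balls of radius $R_1$ about both means, so

$$\mathcal E_{n,k}(\mathcal R_n^c)\le\mathbb P(\chi_d^2>R_1^2)=\mathcal O(u_nR_0^{d-4}).\tag{2.1}$$

Write $f_0(z)=\bar f(0,z)$ and $J_n(u)=\int_{|z|\le R_1}f_0(z)b(z,u)^2\,dz$.

**Proposition 2.2.** *For every norm and every admissible $k$, we have $\epsilon_n:=\sup_{x\in\mathcal R_n}r_x(2u_n)\to0$ and*

$$\mathcal E_{n,k}(\mathcal R_n)=\Big[\frac{B_1}k+\frac1{2\mu}\mathbb E\{J_n(U)\mathbb 1_{\{U\in I_n\}}\}\Big]\{1+o(1)\}.$$

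*Proof.* Fix $\epsilon>0$, and choose $\delta>0$ such that $\epsilon K$ contains the Euclidean ball of radius $3\delta$. Each $x\in\mathcal R_n$ lies within $R_0+o(1)$ of one of the means. For large $n$, the set $x+\epsilon K$ therefore contains a Euclidean ball of radius $\delta$ lying within $R_0-\delta/2$ of that mean. Hence $p_x(\epsilon)/u_n\to\infty$ uniformly, and $\epsilon_n\to0$.

Let $\Lambda=\max_{y\in K}|y|$ and $\delta_n=2(\Lambda\epsilon_n+k^{-1/4}/\mu)$. The following estimates are uniform over $x=(s,z)\in\mathcal R_n$, $u\in I_n$ and $|v|\le k^{-1/4}$. If $|s|>\delta_n$, then

$$\operatorname{sgn}(s)\,m(x,u)\ge\tanh(2k^{-1/4})>|v|,$$

so $x$ does not contribute in Lemma 2.1 when $(U,V)=(u,v)$.

Suppose that $|s|\le\delta_n$. Put $x_0=(0,z)$, $r=r_x(u)$ and $u'=p_{x_0}(r)$. By (1.1),

$$\bar f(x+ry)/\bar f(x_0+ry)=1+\mathcal O(|s|)\quad\text{for }y\in K,\tag{2.2}$$

because the factors involving $z$ cancel. Also $\tanh(\mu s+\mu ry_1)=\tanh(\mu ry_1)+\mu s\{1+o(1)\}$, and $\tanh(\mu ry_1)=\mathcal O(\epsilon_n)$. Averaging over $y$ gives

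$$m(x,u)=m(x_0,u')+\mu s\{1+o(1)\}.$$

Now $m(x_0,u')$ and $m(x_0,u)$ are averages of a function of size $\mathcal O(\epsilon_n)$ over two nested balls. By (2.2) the ratio of their masses is $1+\mathcal O(|s|)$, so the averages differ by $\mathcal O(\epsilon_n|s|)$. Therefore

$$m(x,u)=b(z,u)+\mu s\{1+o(1)\}.$$

Note that $|v-b|\le\mu\delta_n/2$. For fixed $z$, the set of $s$ with $s\{m(x,u)-v\}<0$ is thus sandwiched between two intervals with endpoints $0$ and $\mu^{-1}(v-b)\{1+o(1)\}$. On these intervals $|f^\circ(s,z)|=\mu|s|f_0(z)\{1+o(1)\}$, so the integral over $s$ in Lemma 2.1 is

$$\frac{f_0(z)\{v-b(z,u)\}^2}{2\mu}\{1+o(1)\}.$$

Integrate over $z$, using $\int f_0=\phi(\mu)$, and take expectations on the event $\{U\in I_n,\ |V|\le k^{-1/4}\}$. The cross term vanishes by the symmetry of $V$, and the complementary event has probability $o(1/k)$. □

## 3 Mirror Symmetric Norms

In this section $K$ is mirror symmetric. Then $b=0$, and Proposition 2.2 gives

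$$\mathcal E_{n,k}(\mathcal R_n)=\frac{B_1}k\{1+o(1)\}.\tag{3.1}$$

The bound (2.1) is too crude once $k$ is much larger than $n^{1/2}$, so we must study balls of large radius.

Write $K=\{(t,y):y\in D,\ |t|\le h(y)\}$, where $D\subset\mathbb R^{d-1}$ is the central section of $K$. The function $h$ is even, concave and upper semicontinuous. It is therefore continuous along every segment in $D$, and it is positive and continuous in the interior. For $\xi=(\sigma,\zeta)$ with $\sigma\ge0$, and for $\lambda\ge0$, define

$$\begin{aligned}A(\xi,\lambda)&=\inf_{y\in D}\big[|\zeta-\lambda y|^2+\{\sigma-\lambda h(y)\}_+^2\big],\\ A^\circ(\xi,\lambda)&=\inf_{y\in D}\big[|\zeta-\lambda y|^2+\{\sigma-\lambda h(y)\}^2\big],\end{aligned}\tag{3.2}$$

and let $\Delta=A^\circ-A\ge0$. Here $A$ is the squared distance from $\xi$ to $\lambda K$, and $A^\circ$ is the squared distance to the upper surface of $\lambda K$. Both functions are locally Lipschitz.

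Let $\iota=\min_{y\in\partial D}|y|$. If $\lambda'\le\lambda$, then $\lambda D$ contains the $\iota(\lambda-\lambda')$-neighbourhood of $\lambda'D$. Hence

$$A(\xi,\lambda')^{1/2}\ge A(\xi,\lambda)^{1/2}+\iota(\lambda-\lambda')\qquad\text{when }\sigma=0\text{ and }0\le\lambda'\le\lambda\le\|\xi\|.\tag{3.3}$$

Put $L=\log n$. The first lemma shows that $\Delta$ measures the cancellation between the classes.

**Lemma 3.1.** *We have $q_x(r)>0$ whenever $s,r>0$. Moreover, if $x=L^{1/2}\xi$ and $r=L^{1/2}\lambda$, then*

$$p_x(r)=r^dn^{-A(\xi,\lambda)/2+o(1)},\qquad\frac{q_x(r)}{p_x(r)}=s\,n^{-\Delta(\xi,\lambda)/2+o(1)},$$

*uniformly over bounded sets of $(\xi,\lambda)$ with $\sigma,\lambda>0$.*

*Proof.* Write $\beta=rh(y)$. Since $f^\circ$ is odd in its first argument,

$$p_x(r)=r^{d-1}\int_D\int_{s-\beta}^{s+\beta}\bar f(t,z-ry)\,dt\,dy,\qquad q_x(r)=r^{d-1}\int_D\int_{|s-\beta|}^{s+\beta}f^\circ(t,z-ry)\,dt\,dy.$$

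This proves the first claim. For $t=\mathcal O(L^{1/2})$, both $\cosh(\mu t)$ and $\sinh(\mu t)/t$ are $\exp\{\mathcal O(L^{1/2})\}$. Further,

$$\int_{s-\beta}^{s+\beta}e^{-t^2/2}dt=\beta\exp\{-(s-\beta)_+^2/2+\mathcal O(L^{1/2})\},$$

where the lower bound comes from the interval of length $\min(\beta,1)$ starting at $(s-\beta)_+$. Similarly,

$$\int_{|s-\beta|}^{s+\beta}te^{-t^2/2}dt=e^{-(s-\beta)^2/2}(1-e^{-2s\beta})=s\beta\exp\{-(s-\beta)^2/2+\mathcal O(\log L)\}.$$

Thus $p_x(r)/r^d$ and $q_x(r)/(sr^d)$ both have the form $n^{o(1)}\int_Dh(y)n^{-\Phi(y)/2}dy$, where $\Phi$ is the corresponding bracket in (3.2).

By Laplace's principle, $-2L^{-1}\log\int_Dh\,n^{-\Phi/2}$ converges to the essential infimum of $\Phi$. This equals the infimum, by the continuity properties of $h$. On bounded sets these functions of $(\xi,\lambda)$ are Lipschitz with a constant independent of $n$, so the convergence is uniform. □

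The next lemma allows us to restrict attention to $\sigma=0$.

**Lemma 3.2.** *Suppose that $\Delta(\xi,\lambda)>0$ and $\lambda\le\|\xi\|$, and let $\xi_0=(0,\zeta)$. Then $0<\lambda\le\|\xi_0\|$, $A(\xi_0,\lambda)=A(\xi,\lambda)$ and $\Delta(\xi_0,\lambda)\ge\Delta(\xi,\lambda)$.*

*Proof.* The infimum defining $A(\xi,\lambda)$ is attained at some $y_0$. We have $\lambda h(y_0)>\sigma$, since otherwise $A^\circ=A$. In particular $\lambda>0$. The inequality $\lambda h>\sigma$ persists near $y_0$ along every segment in $D$. By convexity, $y_0$ therefore minimises $|\zeta-\lambda y|$ over $D$, and so $A(\xi_0,\lambda)=A(\xi,\lambda)$.

Let $y\in D$. If $\lambda h(y)\ge\sigma$, then $\{\sigma-\lambda h(y)\}^2\le\lambda^2h(y)^2$. Otherwise the segment from $y_0$ to $y$ contains a point $\tilde y$ with $\lambda h(\tilde y)=\sigma$, and $|\zeta-\lambda\tilde y|\le|\zeta-\lambda y|$. In both cases $A^\circ(\xi,\lambda)\le|\zeta-\lambda y|^2+\lambda^2h(y)^2$. Hence $A^\circ(\xi,\lambda)\le A^\circ(\xi_0,\lambda)$.

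Finally, if $\|\xi_0\|<\lambda$ then $y_0=\zeta/\lambda$ is interior to $D$. Since $\lambda h(y_0)>\sigma$, the point $\xi$ is then interior to $\lambda K$, a contradiction. □

For $\kappa\in[0,1]$, define

$$\Gamma_\kappa=\{(\xi,\lambda):\sigma=0,\ 0\le\lambda\le\|\xi\|,\ A(\xi,\lambda)=2(1-\kappa)\},$$

$$\Psi_\kappa(\xi,\lambda)=\tfrac12|\xi|^2+\{\kappa-\Delta(\xi,\lambda)\}_+,\qquad\tau(\kappa)=\min_{\Gamma_\kappa}\Psi_\kappa.$$

The constraint says that the ball has mass about $n^{\kappa-1}$. The first term of $\Psi_\kappa$ accounts for the density at its centre, and the second for the width of the strip in which the vote is uninformative. The minimum exists by continuity and coercivity, and taking $\lambda=0$ shows that $\tau\le1$. Note that $\tau$ does not depend on $\mu$.

**Theorem 3.3.** *Let $K$ be mirror symmetric, and let $k$ be admissible with $\log k/\log n\to\kappa$. Then*

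$$\mathcal E_{n,k}=n^{-\min\{\kappa,\tau(\kappa)\}+o(1)}.$$

*If $\tau(\kappa)>\kappa$, then $\mathcal E_{n,k}=B_1k^{-1}\{1+o(1)\}$. Consequently $\rho(K)=\sup_{0\le\kappa\le1}\min\{\kappa,\tau(\kappa)\}$.*

*Proof.* We first show that

$$\mathcal E_{n,k}(\mathcal R_n^c)\le n^{-\tau(\kappa)+o(1)}+o(1/k).\tag{3.4}$$

In Lemma 2.1 we may discard the event $U\notin I_n$. We may also discard the points with $|x|>3L^{1/2}$ or $s<1/n$, which contribute $\mathcal O(n^{-2})$. For the remaining $x\in\mathcal R_n^c$ and $u\in I_n$, write $x=L^{1/2}\xi$ and $r_x(u)=L^{1/2}\lambda$. The ball $x+(\|x\|+1)K$ contains $K$, whose mass exceeds $2u_n$ for large $n$. Hence

$$\lambda\le\|\xi\|+o(1).\tag{3.5}$$

By Lemma 2.1, $\mathbb P(V>m)\le\min\{1,2/(km^2)\}$ for $m>0$. Lemma 3.1 and the bound $s^2\le9L$ now give

$$f^\circ(x)\,\mathbb P\{V>m(x,u)\}\le s\,n^{-|\xi|^2/2+o(1)}\min\{1,s^{-2}n^{\Delta(\xi,\lambda)-\kappa}\}\le s^{-1}n^{-\Psi_\kappa(\xi,\lambda)+o(1)}.\tag{3.6}$$

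Consider any limit point $(\xi,\lambda)$ of such pairs as $n\to\infty$. Since $x\notin\mathcal R_n$, we have $|\xi|^2\ge2(1-\kappa)$. If $\Delta(\xi,\lambda)=0$, then $\Psi_\kappa(\xi,\lambda)\ge1\ge\tau(\kappa)$. Otherwise $\lambda>0$, so along the relevant subsequence $r_x(u)^d=n^{o(1)}$, and Lemma 3.1 gives $A(\xi,\lambda)=2(1-\kappa)$. By (3.5) and Lemma 3.2, $(\xi_0,\lambda)\in\Gamma_\kappa$ and

$$\Psi_\kappa(\xi,\lambda)\ge\Psi_\kappa(\xi_0,\lambda)\ge\tau(\kappa).$$

By compactness, the right-hand side of (3.6) is at most $s^{-1}n^{-\tau(\kappa)+o(1)}$, uniformly. The integral of $s^{-1}$ over the region considered is $n^{o(1)}$, which proves (3.4).

In view of (3.1), it remains to prove a matching lower bound when $\tau(\kappa)<\kappa$. Let $(\xi,\lambda)\in\Gamma_\kappa$ be a minimiser, with $\xi=(0,\zeta)$. Then $\lambda>0$, because $\tau(\kappa)<1$. Fix $\epsilon>0$ and consider the points $x=(s,z)$ with

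$$|z-L^{1/2}\zeta|\le1,\qquad0<s\le s_n:=n^{-\{\kappa-\Delta(\xi,\lambda)\}_+/2-\epsilon}.$$

We claim that $L^{-1/2}r_x(u)\to\lambda$, uniformly over these $x$ and over $u\in I_n$. Indeed, by (3.3) and Lemma 3.1, $p_x(L^{1/2}\lambda')/u_n$ tends to zero if $0<\lambda'<\lambda$, and to infinity if $\lambda<\lambda'\le\|\xi\|$. When $\lambda=\|\xi\|$, the argument for (3.5) supplies the upper bound.

Lemma 3.1 now gives $k\,m(x,u)^2\le n^{-2\epsilon+o(1)}$, so $\mathbb P\{V>m(x,U)\}\to1/2$ uniformly. Integrating $f^\circ$ over these points,

$$\mathcal E_{n,k}\ge s_n^2\,n^{-|\xi|^2/2+o(1)}=n^{-\tau(\kappa)-2\epsilon+o(1)}.$$

As $\epsilon$ is arbitrary, this is the required bound. The formula for $\rho(K)$ follows by passing to subsequences along which $\log k/\log n$ converges. □

The variational problem can often be solved. Let $H=\sup_{y\in\partial D}h(y)$, which is half the greatest length of a segment in $\partial K$ parallel to $e_1$, and put $a=H/\iota$.

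**Corollary 3.4.** *Let $K$ be mirror symmetric. Then $\rho_a\le\rho(K)\le1$, where*

$$\rho_a=\begin{cases}1&\text{if }a\le1/\sqrt2;\\[2pt] \Big\{1+\Big(1-\dfrac1{a\sqrt2}\Big)^2\Big\}^{-1}&\text{otherwise.}\end{cases}$$

*If $h$ is constant on $\partial D$, which is always the case when $d=2$, then $\rho(K)=\rho_a$.*

*Proof.* Let $(\xi,\lambda)\in\Gamma_\kappa$ and $t=\iota\lambda$. By (3.3) with $\lambda'=0$, we have $|\xi|\ge\{2(1-\kappa)\}^{1/2}+t$. For each $\lambda$, equality is attained with $\zeta$ on the ray through a point of $\partial D$ closest to the origin.

Since $\lambda\le\|\xi\|$, the infimum defining $A$ is attained on $\partial D$. Hence $\Delta\le\lambda^2H^2=a^2t^2$. If $h$ is constant on $\partial D$, then $h\ge H$ on $D$ by concavity, and this bound is an equality. Therefore

$$\tau(\kappa)\ge\min_{t\ge0}\Big[\tfrac12\big(\{2(1-\kappa)\}^{1/2}+t\big)^2+(\kappa-a^2t^2)_+\Big],$$

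with equality when $h$ is constant on $\partial D$.

If $a=0$, the minimum is $1$. If $a>0$, then on $[0,\kappa^{1/2}/a]$ the bracket is a quadratic with non-negative slope at zero, so it is increasing or concave. Beyond this interval it increases. Its minimum is therefore attained at one of the two endpoints, and equals

$$\min\big[1,\{(1-\kappa)^{1/2}+\alpha\kappa^{1/2}\}^2\big],\qquad\alpha:=1/(a\sqrt2).$$

If $\alpha\ge1$, this is at least $\kappa$ for every $\kappa$. If $\alpha<1$, it is non-increasing on $[1/2,1]$, and it equals $\kappa$ at $\kappa=\{1+(1-\alpha)^2\}^{-1}>1/2$. The result follows from Theorem 3.3. □

**Example** For $\ell_p$ norms with $p<\infty$ we have $H=0$. Then $\tau=1$, and $\mathcal E_{n,k}\sim B_1/k$ whenever $k\to\infty$ and $k\le n^{1-\epsilon}$ for some $\epsilon>0$. For the supremum norm, $h=1$ and $\iota=1$, so $\rho(K)=\rho_1=2/(5-2\sqrt2)$. This proves the claims in Section 1.3.1. With this norm, the tails contribute a larger power of $n$ than the body as soon as $\kappa>\rho_1$. For instance, $k=\lfloor n/\log n\rfloor$ gives only the rate $n^{-1/2+o(1)}$.

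Because the expected vote has the correct sign at every scale, this loss can be repaired by weighting. Let $\mathcal K_n$ be the set of powers of two not exceeding $n/\log n$, and give the $i$th neighbour the weight

$$w_{ni}\propto\sum_{k\in\mathcal K_n:\,k\ge i}k^{-1/2}.$$

Before normalisation, the positive weights are of order $i^{-1/2}$.

**Proposition 3.5.** *For every mirror symmetric $K$, the weighted nearest neighbour classifier with these weights has excess risk at most $n^{-1+o(1)}$ over $\mathbb R^d$.*

*Proof.* The classifier uses the sign of $T=\sum_{k\in\mathcal K_n}k^{-1/2}T_k$, where $T_k$ is the sum of the first $k$ votes. As before, it suffices to consider $|x|\le3L^{1/2}$ and $s\ge1/n$. Fix $\epsilon>0$. Since $f^\circ\le\mu s\bar f$, the points with $ns^2\bar f(x)\le n^\epsilon$ contribute at most $n^{\epsilon-1+o(1)}$.

Consider any other point, and let $U_k$ be the mass of the ball reaching its $(k+1)$th neighbour. By Hoeffding's inequality, with probability $1-\mathcal O(Ln^{-2})$,

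$$k^{-1/2}T_k\ge k^{1/2}m(x,U_k)-2L^{1/2}\quad\text{for all }k\in\mathcal K_n.$$

Lemma 3.1 shows that every $m(x,U_k)$ is positive, that $p_x(1)=\bar f(x)n^{o(1)}$, and that $m(x,u)=sn^{o(1)}$ for $u\le p_x(1)$.

Let $k$ be the largest element of $\mathcal K_n$ not exceeding $np_x(1)/L$. Then $k=n^{1+o(1)}\bar f(x)\ge n^{\epsilon+o(1)}$, so a Chernoff bound gives $U_k\le p_x(1)$ with probability $1-\mathcal O(n^{-2})$. On these events, $T\ge n^{\epsilon/2+o(1)}-\mathcal O(L^{3/2})>0$. □

## 4 Norms without Mirror Symmetry

We now write $y=(y_1,y')\in\mathbb R\times\mathbb R^{d-1}$. Let $\mathbb S$ be the unit sphere of $\mathbb R^{d-1}$ with its surface measure, which is counting measure when $d=2$. Define

$$N(z,r)=\int_K\sinh(\mu ry_1)\,e^{-r\langle z,y'\rangle-r^2|y|^2/2}\,dy=:|K|\sum_{j\ge1}Q_j(z)r^j,$$

and define $Z(z,r)$ by the same integral with $\cosh$ in place of $\sinh$. By (1.1),

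$$p_{(0,z)}(r)=f_0(z)r^dZ(z,r),\qquad q_{(0,z)}(r)=f_0(z)r^dN(z,r).\tag{4.1}$$

The coefficient of $r^j$ in the integrand of $N$ is a polynomial in $y$ that is homogeneous of degree $j$ and odd in $y_1$. Since $K=-K$, we have $Q_j=0$ for odd $j$, and $Q_j(-z)=-Q_j(z)$. The polynomial $Q_j$ has degree at most $j-1$. Its part of degree $j-1$, evaluated at $-\theta$, is $\mu g_j(\theta)$, where

$$g_j(\theta)=\frac1{(j-1)!\,|K|}\int_Ky_1\langle\theta,y'\rangle^{j-1}dy.$$

For $\theta\in\mathbb S$ and $t>0$, put

$$F_\theta(t)=\int_{tK}e^{\langle\theta,y'\rangle}dy,\qquad G_\theta(t)=\int_{tK}y_1e^{\langle\theta,y'\rangle}dy=|K|\sum_{j\ge1}g_j(\theta)t^{d+j}.$$

**Lemma 4.1.** *If $K$ is not mirror symmetric, then some $g_j$ is not identically zero.*

*Proof.* Suppose that all the $g_j$ vanish. Then the compactly supported function $y'\mapsto\int y_1\mathbb 1_K(y_1,y')\,dy_1$ has zero Fourier transform, so it vanishes almost everywhere. Its value is the length of the chord of $K$ above $y'$ times the first coordinate of the midpoint of that chord. Thus $K$ and its reflection differ by a null set. Being convex bodies, they are equal. □

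For such $K$, the *order* $\ell:=\min\{j:Q_j\not\equiv0\}$ is therefore a finite even integer.

**Theorem 4.2.** *Suppose that $K$ is not mirror symmetric and has order $\ell$. For every admissible $k$,*

$$\mathcal E_{n,k}=\Big\{\frac{B_1}k+\mathcal T\Big(\frac kn\Big)\Big\}\{1+o(1)\},$$

*where $\mathcal T$ and the constant $B\in(0,\infty)$ are as follows.*

*(i) If $d>2\ell$, then*

$$\mathcal T(u)=Bu^{2\ell/d},\qquad B=\frac1{2\mu|K|^{2\ell/d}}\int_{\mathbb R^{d-1}}f_0(z)^{1-2\ell/d}Q_\ell(z)^2\,dz.$$

*(ii) If $d=2\ell$ and $g_\ell\not\equiv0$, then*

$$\mathcal T(u)=Bu\{2\log(1/u)\}^{d-3/2},\qquad B=\frac\mu{2(2d-3)|K|}\int_{\mathbb S}g_\ell(\theta)^2\,d\theta.$$

*(iii) In all other cases,*

$$\mathcal T(u)=Bu\{2\log(1/u)\}^{d-5/2},\qquad B=\frac\mu2\int_{\mathbb S}\int_0^\infty\frac{G_\theta(t)^2F_\theta'(t)}{F_\theta(t)^4}\,dt\,d\theta.$$

*Proof.* In each case $B>0$, using Lemma 4.1 in case (iii). Since $d-4<2d-5$, the bound (2.1) is $o\{\mathcal T(u_n)\}$. By Proposition 2.2, and because $U/u_n\to1$ in probability, it suffices to show that $J_n(u)\sim2\mu\mathcal T(u)$ along every sequence $u\in I_n$.

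*Step 1: bounds on the bias.* Write $z=-R\theta$, with $R\le R_1$ and $\theta\in\mathbb S$, and put

$$r=r_{(0,z)}(u),\qquad t=(1+R)r,\qquad\nu=u(1+R)^d/f_0(z).$$

Since $r\le\epsilon_n\to0$, it follows from (4.1) that, uniformly,

$$\nu=t^dZ(z,r)=F_\theta(t)\{1+o(1)\}.\tag{4.2}$$

As $K$ contains a Euclidean ball about the origin, $F_\theta(t)\ge ct^de^{ct}$. Hence $t\le C\nu^{1/d}$, and $t\le C(1+\log\nu)$ when $\nu>1$. Together with $|b|\le Cr$, this gives

$$|b(z,u)|\le C\,\frac{1+\log\nu}{1+R}\qquad\text{for }\nu>1.\tag{4.3}$$

If $\nu\le1$, then $t$ is bounded and $Z(z,r)=|K|\{1+\mathcal O(t)\}$. For each fixed $M$, the entire function $r\mapsto(1+R)N(z,r)$ is bounded on the complex disc $(1+R)|r|\le M$, uniformly in $z$. Cauchy's estimates therefore give

$$N(z,r)=|K|r^\ell Q_\ell(z)+\mathcal O\{t^{\ell+1}/(1+R)\}.$$

Now $b=N/Z$ and $r^d=u/(f_0Z)$. Setting $b_0=\{u/(|K|f_0(z))\}^{\ell/d}Q_\ell(z)$, we obtain

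$$|b_0|\le C\,\frac{\nu^{\ell/d}}{1+R},\qquad|b-b_0|\le C\,\frac{\nu^{(\ell+1)/d}}{1+R}\qquad\text{for }\nu\le1.\tag{4.4}$$

*Step 2: the case $d>2\ell$.* For fixed $z$, (4.4) shows that $u^{-\ell/d}b\to(|K|f_0)^{-\ell/d}Q_\ell$. By (4.3) and (4.4),

$$u^{-2\ell/d}f_0b^2\le Cf_0^{1-2\ell/d}(1+R)^{2\ell-2}.$$

The right-hand side is integrable, so dominated convergence proves (i).

*Step 3: the shell.* Now let $d\le2\ell$. Put $\tilde b=b$ if $d<2\ell$, and $\tilde b=b-b_0\mathbb 1_{\{\nu\le1\}}$ if $d=2\ell$. By (4.3) and (4.4), $(1+R)|\tilde b|\le C\omega(\nu)$, where

$$\omega(\nu)=\begin{cases}\nu^{(d+1)/(2d)}&\text{if }\nu\le1;\\1+\log\nu&\text{if }\nu>1.\end{cases}$$

Note that $\int_0^\infty\omega(\nu)^2\nu^{-2}d\nu<\infty$. The variable $\nu$ is an increasing function of $R$, with $d\nu/\nu=\{R+d/(1+R)\}\,dR$. In polar coordinates,

$$\int_{|z|\le R_1}f_0\tilde b^2\,dz=u\int_{\mathbb S}\int\frac{(1+R)^{d-2}R^{d-2}}{R+d/(1+R)}\,\{(1+R)\tilde b\}^2\,\frac{d\nu}{\nu^2}\,d\theta,\tag{4.5}$$

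where the limits of the inner integral tend to $0$ and $\infty$.

When $R\le R_0/2$ we have $\nu\le u^{1/2}$ for large $n$. This range contributes $\mathcal O(u^{1+1/(2d)}R_0^{2d})$, which is negligible. In the remaining range the fraction in (4.5) is $\mathcal O(R_0^{2d-5})$. Hence (4.5) is $\mathcal O(uR_0^{2d-5})$.

For fixed $\nu$ and $\theta$ we have $R/R_0\to1$, and by (4.2), $t\to t_\nu:=F_\theta^{-1}(\nu)$. The definitions of $N$ and $Z$ then give

$$(1+R)b\to\mu G_\theta(t_\nu)/F_\theta(t_\nu).$$

If $d=2\ell$ and $g_\ell\equiv0$, then the odd polynomial $Q_\ell$ has degree at most $\ell-3$. In that case $(1+R)b_0=(\nu/|K|)^{1/2}(1+R)^{1-\ell}Q_\ell(z)\to0$. Throughout case (iii), dominated convergence and the substitution $\nu=F_\theta(t)$ therefore show that $B<\infty$ and that (4.5) is asymptotic to $2\mu BuR_0^{2d-5}$. Since $R_0^2\sim2\log(1/u)$, this completes the proof when $d<2\ell$.

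*Step 4: the case $d=2\ell$.* The set $\{\nu\le1\}$ is a ball of radius $R_0\{1+o(1)\}$, and on it $f_0b_0^2=uQ_\ell^2/|K|$. If $g_\ell\not\equiv0$, then

$$\int_{\{\nu\le1\}}f_0b_0^2\,dz\sim\frac{\mu^2uR_0^{2d-3}}{(2d-3)|K|}\int_{\mathbb S}g_\ell(\theta)^2d\theta,$$

which is of larger order than (4.5). If $g_\ell\equiv0$, this integral is $\mathcal O(uR_0^{2d-7})$, which is of smaller order than (4.5). The triangle inequality in $L^2(f_0\,dz)$ now gives (ii) and the remaining part of (iii). □

Minimising the expansion over $k$ gives the following.

**Corollary 4.3.** *In case (i), the optimal excess risk is of exact order $n^{-2\ell/(d+2\ell)}$. In cases (ii) and (iii), let $\gamma$ be $d-3/2$ and $d-5/2$ respectively. An asymptotically optimal admissible choice is $k\sim(B_1n/B)^{1/2}(\log n)^{-\gamma/2}$, and it gives*

$$\mathcal E_{n,k}\sim2(B_1B)^{1/2}\,n^{-1/2}(\log n)^{\gamma/2}.$$

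*In all cases, $\rho(K)=\min\{1/2,\ 2\ell/(d+2\ell)\}$.*

**Example** We have $\ell=2$ exactly when $e_1$ is not an eigenvector of $\int_Kyy^Tdy$, and then $g_2\not\equiv0$. For a rotated cube this matrix is a multiple of the identity. Hence $\ell\ge4$ in Section 1.3.2, and the exponent is $1/2$ for $d\le8$.

In Section 1.3.3, the map $\Sigma^{-1/2}$ turns the unit ball into an ellipsoid whose second moment matrix is proportional to $\Sigma^{-1}$. The means become $\pm\Sigma^{-1/2}\boldsymbol\mu$. Thus $\ell=2$, and the three rates follow from case (iii) for $d=2,3$ and case (ii) for $d=4$.

## 5 The Set of Exponents

**Theorem 5.1.** *Fix $d\ge2$ and $\mu>0$. As $K$ ranges over the unit balls of all norms on $\mathbb R^d$, the set of values of $\rho(K)$ is*

$$\Big\{\frac{4j}{d+4j}:j\in\mathbb N,\ 1\le j<\frac d4\Big\}\ \cup\ \Big[\frac12,1\Big].$$

*Moreover, $\rho(K)>1/2$ if and only if $K$ is mirror symmetric. If $K$ is not a Euclidean ball, then $\rho(OK)\le1/2$ for almost every rotation $O$.*

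*Proof.* Corollaries 3.4 and 4.3 show that no other values occur, and they give the second statement. By Corollary 3.4, the norm $\max(|s|/a,|z|)$ has exponent $\rho_a$. These exponents fill $(1/2,1]$ as $a$ varies.

For the remaining values it suffices to construct a body of each even order $\ell\ge2$. In the $(y_1,y_2)$-plane, let $K_2$ have radius $1+\epsilon\sin(\ell\varphi)$ in the direction $(\sin\varphi,\cos\varphi)$. This body is centrally symmetric, and it is convex for small $\epsilon>0$. We have

$$\int_{K_2}y_1^iy_2^j\,dy=\frac1{i+j+2}\int_0^{2\pi}\{1+\epsilon\sin(\ell\varphi)\}^{i+j+2}\sin^i\varphi\cos^j\varphi\,d\varphi.$$

If $i$ is odd and $i+j<\ell$, then $\sin^i\varphi\cos^j\varphi$ is a combination of $\sin\varphi,\dots,\sin\{(\ell-1)\varphi\}$. The other factor has period $2\pi/\ell$, so the integral vanishes. If $(i,j)=(1,\ell-1)$, the integral is $2^{1-\ell}\pi\epsilon+\mathcal O(\epsilon^2)\ne0$. Hence $K_2\times[-1,1]^{d-2}$ has order $\ell$.

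Finally, for any polynomial $\psi$, the function

$$e\mapsto\int_K\{\psi(y)-\psi(y-2\langle e,y\rangle e)\}\,dy$$

is a polynomial in $e$. Suppose that reflection in $e^\perp$ preserves $K$ for a set of unit vectors $e$ of positive measure. Then all these polynomials vanish on the whole sphere. It follows that every reflection preserves $K$, so $K$ is a Euclidean ball. □

**Remarks**

- The continuum of exponents is due entirely to the tails. If the risk is computed over a fixed cube $[-M,M]^d$, the proof of Proposition 2.2 and the estimate (4.4) give the exponent $1$ for every mirror symmetric norm, and $2\ell/(d+2\ell)$ for every other norm.
- By taking $\ell$ large, we obtain a norm whose exponent is as close to $1$ as we please on every such cube, but is $1/2$ over $\mathbb R^d$. Cancelling finitely many orders of the bias through the choice of norm therefore never takes the exponent past $1/2$.
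- For a general covariance matrix, the last part of the theorem singles out the Mahalanobis norm. Up to scale, it is the only norm whose exponent exceeds $1/2$ for a set of mean differences of positive measure.

## 6 Discussion

In the Gaussian location model, the choice of norm determines the power of $n$ in the excess risk. The relevant features of the unit ball are its symmetry and the size of its flat sides, and neither can be read from the second moments that appear in (1.2). Our results assume equal prior probabilities and a common covariance matrix, and they concern admissible $k$. We have not quantified the $o(1)$ term in Theorem 3.3, which may decay slowly.

Several questions remain:

- What is the subpolynomial factor in Theorem 3.3 when the tails dominate, for instance for the supremum norm?
- Proposition 3.5 shows that weights remove the polynomial loss for mirror symmetric norms. For other norms, can weights that do not depend on $x$, possibly negative ones, give an exponent above $1/2$?
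- What is the set of exponents for other light-tailed location models, where the geometry of the density and that of the norm may both be non-Euclidean?
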